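# Optimal pull dissemination of up to $n^{1-\varepsilon}$ rumors from one source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one source can disseminate $k$ rumors in a fully connected network of $n$ processes when a phone call carries at most one rumor. In every round, each process calls a uniformly random process. The source pushes, the other processes pull, and a process may answer all the requests it receives. A single rumor is known to take about $\log_2 n+\log_2\ln n$ rounds of pulling. We show that for $k\le n^{1-\varepsilon}$, and with any fixed probability below 1, every process can receive all $k$ rumors within
$$k+\log_2 n+\log_2\ln n+O(1)$$
rounds. Among pull algorithms this is optimal up to the additive constant, even against network coding and against schedulers that know all calls in advance. Our algorithm uses neither coding nor addresses, and transmits each rumor exactly $n-1$ times. With larger additive terms, the analysis extends to polynomially many rumors, to random call failures and initial crashes, and to a stream of rumors created at arbitrary processes.

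## 1 Introduction

We study epidemic dissemination when there is more to say than fits in one phone call. A source holds $k$ rumors, such as the pieces of a large file, and every process of a fully connected network must receive all of them. Processes communicate in synchronous rounds with partners chosen at random, as in the random phone call model [2, 3].

**Pull algorithms.** Mercier, Hayez and Matos [1] observed that if requests are free and processes may stay silent, pulling disseminates a rumor in $O(\ln n)$ rounds with only $n-1$ transmissions. They justify free requests by the case of large or numerous rumors. They handle multiple rumors by letting each request list the rumors that the caller already has.

Their round complexity, however, lets a call carry any amount of data. If a call carries one rumor per round, then treating $k$ rumors as one large rumor takes $\Theta(k\ln n)$ rounds. In the very regime that motivates their model, the optimal dissemination time is left open.

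**Pipelining.** A central scheduler that chooses who talks to whom needs only $k+\log_2 n+O(1)$ rounds [8, 9]. With random partners there are two difficulties. Rumors compete for the same calls, and a call is wasted whenever the callee has nothing that the caller lacks. Random linear network coding achieves $O(k+\ln n)$ rounds [6, 7], and so do some uncoded algorithms [5, 10]. Such bounds allow a constant fraction of the calls to be wasted. We ask how many calls really have to be wasted, and whether coding reduces this number.

### 1.1 Our contributions

**Random phone calls with one packet per call.** There are $n$ processes: a source and $n-1$ *receivers*. In every round each process calls one process, chosen independently and uniformly at random (possibly itself, as in [1]). A *packet* has room for one rumor and a header, and only packets carry information about the contents of rumors.

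- A receiver's call is a pull request, which may describe the caller's state. The callee may reply with one packet, based on its state at the start of the round. As in [1], it may answer all its callers or refuse any of them.
- The source's call may push one packet. The push is handled after the replies of the round, and its target may decline it with one bit.

We call any algorithm in this model a *pull algorithm*.

**Each additional rumor costs one round.** Let $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. With any fixed probability below 1, our *pipelined pull algorithm* finishes within $k+\log_2 n+\log_2\ln n+O(1)$ rounds (Theorem 1). With high probability, it finishes within $k+O(\ln n)$ rounds.

In the same range of $k$, every pull algorithm needs $k+\log_2 n+\log_2\ln n-O(1)$ rounds, again with any fixed probability below 1 (Theorem 2). Coding, addresses, central control and knowledge of future calls can therefore save only a constant number of rounds in total.

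**Calls need not be free.** The algorithm never sends a rumor to a process that has it. If $k=\omega(\ln n)$ and $k\le n^{1-\varepsilon}$, it makes $n+o(n)$ calls per rumor, *including* all unanswered requests. Requests of $O(\ln^2 n)$ bits suffice (Corollary 1).

**Failures and many sources.** Suppose that $k$ is polynomial in $n$, that calls fail independently with constant probability, and that a constant fraction of the receivers crash before the start. With high probability, each live receiver then finishes within its first $k+O(\ln n+k\ln^2 n/n)$ calls that get through (Theorem 3).

Without failures, and for $k\le n^{1-\varepsilon}$, the rumors may also be created one per round at arbitrary processes, each of which pushes its rumor once. This costs an additive $O(\ln k)$ rounds (Theorem 4).

Section 2 discusses related work. Section 3 proves the matching upper and lower bounds, Section 4 treats failures, and Section 5 treats many sources.

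## 2 Related work

For one rumor, Karp et al. [3] showed that pulling squares the fraction of uninformed processes in each of the last rounds. Doerr and Kostrygin [4] determined the expected time of pulling to be $\log_2 n+\log_2\ln n\pm O(1)$. The number of bits was studied in [13] and [1], without a limit on the size of a reply.

With one packet per call, Deb, Médard and Choute [6] introduced gossip with random linear network coding. Haeupler [7] proved that it takes $\Theta(k+\ln n)$ rounds from any initial placement. He also obtained $(1+o(1))k$ rounds for coded pulling when sufficiently many rumors start at distinct processes. Fernandess and Malkhi [10] obtained $O(k+\ln n)$ rounds without coding.

The closest work is by Sanghavi, Hajek and Massoulié [5]. They show that pulling takes $\Theta(k\ln n)$ rounds if the requested rumor is chosen without regard to the callee's state. Their INTERLEAVE protocol takes $9k+(2+o(1))\log_2 n$ rounds from one source, in a stricter model where selection uses only one side's state and a process uploads one packet per round. With replies as in our model, their ADVOCATE protocol takes $n+O(\ln n)$ rounds when $k=n$ and each process starts with its own rumor. In that setting, any two processes have something to exchange from the outset. With one source, the algorithm has to create this diversity. Bonald et al. [11] showed that pushing the latest useful piece to a random peer gives near-optimal rate and delay, in the sense of reaching most peers.

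For one source and random calls, we know of no earlier uncoded algorithm proved to reach all processes in $k+O(\ln n)$ rounds. Nor do we know of a bound for growing $k$, coded or not, that is tight up to an additive constant.

We borrow three ideas. Priority for the newest rumor comes from [5, 11]. Offering one distinguished rumor first, and any useful rumor otherwise, is the pattern of ADVOCATE. Our treatment of the slowest receivers is a layered induction in the style of Azar et al. [12], and extends the squaring argument of [3] to many rumors.

## 3 The pipelined pull algorithm is optimal for $k\le n^{1-\varepsilon}$

Three observations guide this section.

1. If processes prefer their newest rumor, old rumors never slow down young ones. A rumor then reaches a constant fraction of the network unless a younger one overtakes it.
2. Overtaking is caused by the high variance of pulling when few processes hold a rumor. A short period of linear growth removes this variance.
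3. A callee that holds more rumors than the caller always has something to offer. A slow receiver therefore falls further behind essentially only by calling another slow receiver.

**The algorithm.** The parameters are an error level $0<\varphi\le1/2$ and a lead $H\in\mathbb N\cup\{\infty\}$. For $j\ge1$, let
$$\lambda_j=\ln(2j/\varphi)\ge1,\qquad \tau_j=\lceil C_0\lambda_j\rceil,$$
where $C_0$ is a large constant.

The source *releases* the rumors in the order $1,\dots,k$. It releases a rumor by sending it to one receiver, its *custodian*. A rumor $j$ released in round $r_j$ is *embargoed* until the very end of round $t_j=r_j+\tau_j$, and is *public* afterwards. A packet's header gives the rumor's number and its remaining embargo.

A receiver is *busy* while it holds an embargoed rumor, and *free* otherwise. Its *newest* rumor is the one with the highest number. A request states which rumors the caller holds and whether it is busy.

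- **(R1)** A free receiver replies with its newest rumor if the caller lacks it. Otherwise it replies with any rumor that the caller lacks, if it has one. This choice may follow any rule that does not look at future calls.
- **(R2)** The custodian of an embargoed rumor sends it to every free caller. Busy receivers refuse all other requests.
- **(R3)** The source has up to two *opportunities* in round $t$. If free receivers call it, the first opportunity is to reply to one of them. If its own call reaches a receiver that is still free after the replies, the second is to push. At each opportunity it releases the next rumor $j$, provided that $j\le\min\{k,t+H\}$. It refuses all other requests.

A finite $H$ serves only to keep requests short. With $H=\infty$ and fixed $\varphi$, the algorithm does not depend on $n$.

The sequences $r_j$, $\tau_j$ and $t_j$ are nondecreasing, so every embargoed rumor is newer than every public one. Only free receivers accept embargoed rumors. Hence a busy receiver holds exactly one embargoed rumor, which is its newest. No receiver gets a rumor twice.

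**Conventions.** To prepare for Section 4, we let each call be *connected* independently with probability $p$, and have no effect otherwise. The failure-free model is $p=1$. We fix $a\ge1$ and $p_0>0$, and assume throughout that
$$k\le n^a,\qquad \varphi\ge n^{-a},\qquad p\ge p_0,$$
and that $n$ is large. In particular, $\tau_k=O(\ln n)$. Constants may depend on $a$, $p_0$ and $\varepsilon\in(0,1)$, and we do not optimize them. "Time $t$" means the end of round $t$.

We use the Azuma–Hoeffding inequality and the following Chernoff bound [14]. If $Z$ is a sum of independent indicators, $\mathbb EZ\le\mu$ and $0<\beta\le1$, then
$$\mathbb P(|Z-\mathbb EZ|\ge\beta\mu)\le2e^{-\beta^2\mu/3}.\tag{1}$$

**Definition 1.** Let $S_t(u)$ be the set of rumors held by $u$ at time $t$. Let $B_j(t)$ be the set of receivers whose newest rumor is $j$, and let $N_j(t)=|B_j(t)|$. Put
$$g=1+p,\qquad \rho=p^2/100,\qquad c=p\rho/16,\qquad \nu_j(t)=p\tau_j\,g^{\,t-t_j}.$$
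Let $m_j$ be the largest integer $t$ with $\nu_j(t)\le\rho n$. Rumor $j$ is *mature* at all times $t>m_j$. Let $M_t$ be the number of mature rumors at time $t$.

We take $C_0\ge2/p_0$, so that $t_j\le m_j\le t_j+\log_g n$. Since $xg^{-x}$ is nonincreasing on the integers $x\ge1/p$, we have $\nu_{j'}(t)\le g^{-(r_{j'}-r_j)}\nu_j(t)$ for $j'\ge j$. Thus $m_j$ is nondecreasing in $j$. At most two rumors are released per round, so
$$\sum_{j'\ge j}\nu_{j'}(t)\le\frac{2}{1-1/g}\,\nu_j(t)\le\frac4p\,\nu_j(t).\tag{2}$$

We first show that each rumor follows its nominal size $\nu_j$ until it matures.

**Lemma 1.** *With probability at least $1-\varphi$, the following event $\mathcal E$ holds. At all times, at most $4\tau_k^2$ receivers are busy. Moreover, for every released rumor $j$,*
$$\nu_j(t)/4\le N_j(t)\le4\nu_j(t)\qquad\text{for } t_j\le t\le m_j.\tag{3}$$
*In particular, $N_j(m_j)\ge\rho n/8$.*

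*Proof.* We begin with the embargo. During its $\tau_j$ rounds, the set $B_j$ loses no member and gains exactly the free receivers with a connected call to the custodian. Thus $N_j(t_j)-1$ is dominated by $\mathrm{Bin}(n\tau_j,p/n)$. If $C_0$ is large, (1) gives $N_j(t_j)\le2p\tau_j$ except with probability $e^{-4\lambda_j}$.

At most $2\tau_k$ rumors are embargoed at once. If the upper bound holds for every $j$, then at most $4\tau_k^2$ receivers are ever busy at the same time.

As long as at least $0.9n$ receivers are free, each round's gain dominates $\mathrm{Bin}(\lceil0.9n\rceil,p/n)$. Excluding a further event of probability $e^{-4\lambda_j}$ for each $j$, we obtain
$$1/2\le N_j(t_j)/\nu_j(t_j)\le2.\tag{4}$$

Now condition on the history up to a time $t=t_j+i<m_j$, where $i\ge0$. Write $N=N_j(t)$. Let $X$ be the set of receivers whose newest rumor is at least $j$, and let $x_j(t)=(|X|+1)/n$.

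For an upper bound, consider a receiver that enters $B_j$ in round $t+1$. It obtains $j$ from a free callee whose newest rumor is at least $j$. The caller lacked that newest rumor, so by (R1) that rumor is $j$. Hence $N_j(t+1)\le N+Y^+$, where $Y^+$ counts the connected requests to $B_j(t)$ and $\mathbb EY^+\le pN$.

For a lower bound, let $Y^-$ count two kinds of receivers:

- members of $B_j(t)$ that call neither a member of $X$ nor the source;
- receivers outside $X$ with a connected call to $B_j(t)$.

All of them lie in $B_j(t+1)$, except possibly the target of the push. So $N_j(t+1)\ge Y^--1$, and
$$gN(1-x_j(t))\le\mathbb EY^-\le gN.$$

Both $Y^+$ and $Y^-$ are sums of independent indicators. Put $\beta_{j,i}=\sqrt{48(\lambda_j+i)/\nu_j(t_j+i)}$. For large $C_0$,
$$\sum_{i\ge0}\Big(\beta_{j,i}+\frac4{\nu_j(t_j+i)}\Big)\le\sum_{i\ge0}\Big(\sqrt{\frac{48(1+i)}{pC_0g^i}}+\frac4{pC_0g^i}\Big)\le\frac14.\tag{5}$$

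Call step $(j,i)$ *bad* if $N\ge\nu_j(t)/4$ and one of $Y^+,Y^-$ deviates from its mean by at least $\beta_{j,i}gN$. By (1) with $\mu=gN$, this has probability at most $4e^{-4(\lambda_j+i)}$. Since $\sum_je^{-4\lambda_j}\le\varphi/100$, the bad steps and the events excluded earlier have total probability less than $\varphi$. Assume that none of them occurs.

We prove (3) by induction on time, for all $j$ together. At time $t_j$ it follows from (4). Suppose that it holds up to time $t$, where $t_j\le t<m_j$. For every $t'\in[t_j,t]$, with $i=t'-t_j$, the absence of bad steps gives
$$1-x_j(t')-\beta_{j,i}-\frac4{\nu_j(t')}\le\frac{N_j(t'+1)}{gN_j(t')}\le1+\beta_{j,i}.\tag{6}$$

Every public rumor $j'\ge j$ has $m_{j'}\ge m_j>t'$, so the induction hypothesis applies to it. Together with (2) and the bound on busy receivers, this yields
$$x_j(t')\le\frac{4\tau_k^2+1}{n}+\frac{16\nu_j(t')}{pn}.$$
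There are $O(\ln n)$ such times $t'$, and $\sum_{t'<m_j}\nu_j(t')\le\rho n/p$. Therefore $\sum_{t'}x_j(t')\le16\rho/p^2+o(1)\le1/4$.

Multiplying the inequalities (6), and using (4) and (5), we obtain
$$\frac12\Big(1-\frac14-\frac14\Big)\le\frac{N_j(t+1)}{\nu_j(t+1)}\le2e^{1/4},$$
which completes the induction. Finally, $\nu_j(m_j)>\rho n/g\ge\rho n/2$. ∎

Next we show that, until the lead $H$ is reached, rumors mature faster than a receiver can pull them.

**Lemma 2.** *Suppose that $p=1$ or $H=\infty$, and let $L=\lceil\log_g n\rceil+1$. There is a constant $C_1$ such that, outside an event of probability $\varphi$, the event $\mathcal E$ implies*
$$M_{L+t}\ge\min\{k,\ \tfrac32pt-C_1\lambda_t,\ t+H-C_1\lambda_t\}\qquad\text{for all }t\ge1.$$

*Proof.* Let $w_t\in\{0,1,2\}$ be the number of opportunities in round $t$. Suppose that at most $4\tau_k^2$ receivers are busy when the round starts. The first opportunity then arises with conditional probability $1-e^{-p}-o(1)$. The expected number of busy receivers after the replies is $O(\tau_k^2)$, so the second arises with conditional probability $p-o(1)$.

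Since $1-e^{-p}\ge0.63p$, the conditional mean of $w_t$ is at least $1.6p$. In rounds that start with more busy receivers, redefine $w_t=2$. This changes nothing on $\mathcal E$.

For $1\le d\le t$ and $y\ge0$, the Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_{i=t-d+1}^tw_i<\tfrac32pd-y\Big)\le\exp\Big(-\frac{(0.1pd+y)^2}{2d}\Big)\le e^{-p^2d/200-py/10}.$$
Take $y=C\lambda_t$ for a large constant $C$. Summing over $d$ and $t$, none of these events occurs with probability at least $1-\varphi$.

On $\mathcal E$, the number $R_t$ of released rumors satisfies $R_t=\min\{R_{t-1}+w_t,\ t+H,\ k\}$. Unrolling this recursion,
$$R_t=\min\Big\{k,\ \sum_{i=1}^tw_i,\ \min_{1\le s\le t}\Big(s+H+\sum_{i=s+1}^tw_i\Big)\Big\}\ge\min\{k,\ \tfrac32pt-C\lambda_t,\ t+H-C\lambda_t\}.$$

A rumor released by time $t-\tau_{2t}$ has number at most $2t$, so it is mature at time $L+t$. As $\tau_{2t}=O(\lambda_t)$, the claim follows when $t>\tau_{2t}$. When $t\le\tau_{2t}$, the claimed bound is nonpositive for large $C_1$. ∎

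The next lemma shows that the holders of different mature rumors cover the network as well as independent random sets would. It holds for all sets of rumors at once, so we may apply it to the set that a receiver happens to lack.

**Lemma 3.** *There is $\xi=O(\ln^2n/n)$, with $\xi n\ge4\tau_k^2+1$, such that outside an event of probability $\varphi$, the event $\mathcal E$ implies the following. At every time, and for every nonempty set $J$ of mature rumors, at most $(e^{-c|J|}+\xi/2)n$ receivers hold no rumor of $J$.*

*Proof.* Let $h=\lceil c^{-1}\ln n\rceil$, and fix $J$ with $1\le|J|\le h$. Consider a time $t$ that equals $m_j$ for exactly $d\ge1$ rumors $j\in J$. This is determined by the history up to time $t$.

The corresponding sets $B_j(t)$ are disjoint. Suppose that each has size at least $\rho n/8$, as is the case on $\mathcal E$. In round $t+1$, each receiver then independently has a connected call into their union with probability at least $2cd\ge1-e^{-2cd}$. By (R1), such a caller holds a rumor of $J$ afterwards.

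Using extra coins, mark some of these callers so that each receiver is marked independently with probability exactly $1-e^{-2cd}$. If the sets are too small, or for rumors that are never released, do the marking by coins alone.

One such step has the same law as $d$ consecutive steps with marking probability $1-e^{-2c}$. The number $Z$ of receivers that are never marked is therefore binomial, with mean at most $ne^{-2c|J|}$. On $\mathcal E$, once all rumors of $J$ are mature, at most $Z$ receivers hold none of them.

Apply (1) with $\beta=c$ and $\mu=ne^{-2c|J|}+C\ln^2n$. Except with probability $2\exp(-c^2C\ln^2n/3)$,
$$Z\le(1+c)ne^{-2c|J|}+C\ln^2n\le ne^{-c|J|}+C\ln^2n.$$
There are at most $k^h=\exp(O(\ln^2n))$ choices of $J$, so a union bound suffices when $C$ is large. If $|J|>h$, use a subset of size $h$ and the inequality $ne^{-ch}\le1$. ∎

We now turn from the rumors to the receivers.

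**Definition 2.** A receiver is *incomplete* while it holds fewer than $k$ rumors. A connected call of an incomplete receiver is *wasted* if it gets no packet. The *lag* of an incomplete receiver is the number of connected calls it has made minus the number of rumors it holds. Let $U_\ell$ be the set of receivers that, at some time, are incomplete and have lag at least $\ell$.

A *profile* consists of an integer $\ell_0\ge0$ and numbers $\eta_0,\dots,\eta_{k-1}\in[0,e^{-c}]$ with $\sum_s\eta_s=O(1)$. Given a profile, time $t$ is *regular* if both of the following hold:

- At most $\xi n$ processes are busy receivers or the source.
- For each receiver $u$ with $s<k$ rumors and lag at least $\ell_0$, at most $(\eta_s+\xi)n$ receivers $v$ satisfy $S_t(v)\subseteq S_t(u)$.

Let $\mathcal G$ be the event that all times are regular.

The lag starts at 0 and increases only through wasted calls, by one each time. If $U_\ell$ is empty, every receiver finishes within its first $k+\ell$ connected calls. By (R1), a call from $u$ to a free receiver $v$ in round $t+1$ is wasted only if $S_t(v)\subseteq S_t(u)$.

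**Lemma 4.** *For every profile, receiver $u$ and integer $z\ge0$,*
$$\mathbb P(\mathcal G\text{ and }u\in U_{\ell_0+z})\le\exp\big(O(1+k\xi)-cz/4\big).$$

*Proof.* Consider the connected calls that $u$ makes right after a regular time at which it has exactly $s$ rumors and lag at least $\ell_0$. Let $Z_s$ be the number of these calls that are wasted.

Given the past, each such call is wasted with probability at most $\pi_s=\eta_s+2\xi\le e^{-c/2}$. After a call that is not wasted, $u$ never again has exactly $s$ rumors. Hence $\mathbb P(Z_s\ge i\mid Z_0,\dots,Z_{s-1})\le\pi_s^i$, and
$$\mathbb E\exp\Big(\frac c4\sum_sZ_s\Big)\le\prod_s\Big(1+\sum_{i\ge1}(e^{c/4}\pi_s)^i\Big)\le\exp\Big(O\Big(\sum_s\pi_s\Big)\Big)=\exp(O(1+k\xi)).$$
On $\mathcal G$, membership in $U_{\ell_0+z}$ requires $\sum_sZ_s\ge z$. Markov's inequality completes the proof. ∎

A union bound over the receivers would now lose $\Theta(\ln n)$ rounds. The next lemma avoids this loss: each additional unit of lag nearly squares the fraction of receivers affected.

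**Lemma 5.** *Let $p=1$, $\ell\ge\ell_0$ and $0<q\le1$. Then*
$$\mathbb E\big[\,|U_{\ell+1}|\cdot\mathbf 1\{\mathcal G,\ |U_\ell|\le qn\}\big]\le qn\Big(2k\xi+\sum_{s=0}^{k-1}\min\{q,\eta_s\}\Big).$$

*Proof.* A receiver enters $U_{\ell+1}$ by wasting a call while its lag is exactly $\ell$. If it holds $s$ rumors at that point, the call is made in round $s+\ell+1$.

Fix $s<k$, and let $P$ be the set of receivers with at most $s$ rumors at time $s+\ell$. Then $P\subseteq U_\ell$. The event in the indicator therefore implies that time $s+\ell$ is regular and that $|P|\le qn$. Both conditions are determined before round $s+\ell+1$.

Condition on a history that satisfies them. At most $qn$ receivers have exactly $s$ rumors; let $u$ be one of them. Any receiver whose rumors are all held by $u$ belongs to $P$. The number of such receivers is thus at most $\min\{q,\eta_s+\xi\}\,n$.

Adding the busy receivers and the source, $u$ wastes its call with probability at most $\min\{q,\eta_s\}+2\xi$. Summing over $u$ and $s$ proves the lemma. ∎

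**Lemma 6.** *Let $p=1$ and $k\le n^{1-\varepsilon}$. Suppose that a profile satisfies, for some $K\ge1$,*
$$\sum_s\min\{q,\eta_s\}\le Kq\ln(e/q)\qquad\text{for all }0<q\le1.\tag{7}$$
*Then $\mathbb P(\mathcal G\text{ and }U_\ell\ne\emptyset)\le2\varphi$ for some $\ell\le\ell_0+\log_2\ln n+O(\ln(K/\varphi))$.*

*Proof.* For large $n$, we have $2k\xi\le n^{-\varepsilon/2}$. If $K/\varphi\ge n^{\varepsilon/8}$, apply Lemma 4 with $z=O(\ln(n/\varphi))=O(\ln(K/\varphi))$ and take a union bound. So assume that $K/\varphi<n^{\varepsilon/8}$.

Let $\gamma=2\ln(16K/\varphi)$. Define
$$q_i=\exp\big(-2^i-\gamma(i+2)\big)$$
up to and including the first index $i_1\ge0$ with $q_{i_1}<n^{-\varepsilon/2}$. Then $i_1\le\lceil\log_2\ln n\rceil$. Continue with $q_{i+1}=n^{-\varepsilon/8}q_i$ up to the index $i_2=i_1+\lceil8/\varepsilon\rceil$, so that $q_{i_2}<1/n$.

By Lemma 4 and Markov's inequality, there is $\ell_1=\ell_0+O(\gamma)$ with $\mathbb P(\mathcal G,\ |U_{\ell_1}|>q_0n)\le\varphi$. By Lemma 5, (7) and Markov's inequality,
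$$\mathbb P\big(\mathcal G,\ |U_{\ell_1+i}|\le q_in,\ |U_{\ell_1+i+1}|>q_{i+1}n\big)\le\frac{q_i}{q_{i+1}}\Big(Kq_i\ln\frac e{q_i}+n^{-\varepsilon/2}\Big).\tag{8}$$
We claim that the right side is at most $\varphi2^{-i-1}$ for all $i<i_2$.

If $i<i_1$, then $n^{-\varepsilon/2}\le q_i$, $\ \ln(e/q_i)\le4\gamma2^i$ and $q_i^2/q_{i+1}=e^{-\gamma(i+1)}$. The right side of (8) is at most
$$8K\gamma e^{-\gamma}\,(2e^{-\gamma})^i\le\varphi2^{-i-1},$$
because $\gamma\le e^{\gamma/2}=16K/\varphi$ and $e^\gamma\ge4$.

If $i_1\le i<i_2$, we use that $q\ln(e/q)$ increases on $(0,1]$. The right side of (8) is then $O(Kn^{-3\varepsilon/8}\ln n)=O(\varphi n^{-\varepsilon/4}\ln n)$, whereas $2^{-i-1}=\Omega(1/\ln n)$. This proves the claim.

Summing over $i$, outside an event of probability $2\varphi$, the event $\mathcal G$ implies $|U_{\ell_1+i_2}|\le q_{i_2}n<1$. ∎

**Theorem 1.** *Let $p=1$, $k\le n^{1-\varepsilon}$ and $n^{-a}\le\varphi\le1/2$. Let $C_2\ln n\le H\le\infty$, where $C_2$ is a large constant. With probability at least $1-5\varphi$, the pipelined pull algorithm delivers all $k$ rumors to all receivers within*
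$$k+\log_2n+\log_2\ln n+O(\ln(1/\varphi))$$
*rounds, and transmits each rumor exactly $n-1$ times.*

*Proof.* Let $D=\lceil C\ln(1/\varphi)\rceil$ for a large constant $C$. We use the profile
$$\ell_0=L+D,\qquad \eta_s=\exp\big(-c\min\{k-s,\ s/4+1\}\big).\tag{9}$$
For $0<q\le1$,
$$\sum_s\min\{q,\eta_s\}\le2\sum_{d\ge0}\min\{q,e^{-cd/4}\}=O(q\ln(e/q)).$$
Thus $\sum_s\eta_s=O(1)$, and (7) holds with $K=O(1)$.

With probability at least $1-3\varphi$, the conclusions of Lemmas 1, 2 and 3 all hold. We show that they imply $\mathcal G$.

Let $0\le s<k$ and $t=s+D$. Since $C_1\lambda_t\le t/4+O(\ln(1/\varphi))$, a large $C$ gives $\frac32t-C_1\lambda_t\ge\frac54s+1$. Since $\lambda_t=O(\ln n)$, a large $C_2$ gives $t+H-C_1\lambda_t\ge s+c^{-1}\ln n$. By Lemma 2,
$$M_{s+\ell_0}-s\ge\min\{k-s,\ s/4+1,\ c^{-1}\ln n\}.$$

If a receiver $u$ has $s$ rumors and lag at least $\ell_0$, then the current time is at least $s+\ell_0$. So the set $J$ of mature rumors that $u$ lacks has at least the size just displayed.

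A receiver whose rumors are all held by $u$ holds no rumor of $J$. By Lemma 3, there are at most $(\eta_s+1/n+\xi/2)n\le(\eta_s+\xi)n$ such receivers. Lemma 1 bounds the number of busy receivers, so $\mathcal G$ holds.

By Lemma 6, except with a further probability $2\varphi$, the set $U_\ell$ is empty for some $\ell\le\log_2n+\log_2\ln n+O(\ln(1/\varphi))$. Every receiver then finishes by round $k+\ell$, having received each rumor once. ∎

**Corollary 1.** *In Theorem 1, take $H=\lceil C_2\ln n\rceil$, let rumors have $b$ bits, and let each process stop calling once it has nothing left to pull or push. With probability at least $1-5\varphi$, the algorithm makes at most $n(k+O(\ln n))$ calls, and each request has $O(\ln^2n)$ bits. If $k=\omega(\ln n)$ and $b=\omega(\ln^2n)$, it uses $n+o(n)$ calls and $nb+o(nb)$ bits per rumor, requests included.*

*Proof.* The omitted calls have no effect on the execution, and the number of calls follows from Theorem 1.

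A caller describes its state by its busy bit, its newest rumor, and the list of older rumors that it lacks. At most $t+H$ rumors are released by time $t$. The length of the list is therefore at most $H$ plus the caller's lag, which is $O(\ln n)$.

Each entry of the list, and each packet header, has $O(\ln n)$ bits. The total is $(n-1)kb+O(n(k+\ln n)\ln^2n)$ bits. ∎

We now prove the matching lower bound. Packets may be coded. We assume only that a receiver sends no packet before it has received one, and that it needs $k$ packets to recover $k$ rumors. The first part of the proof is the standard single-rumor estimate [3, 4].

**Theorem 2.** *Let $p=1$ and $k\le n^{1-\varepsilon}$, and fix $0<\varphi\le1/2$. With probability at least $1-\varphi-o(1)$ over the calls, every pull algorithm needs at least*
$$k+\log_2n+\log_2\ln n-\log_2(1/\varphi)-O(1)$$
*rounds, even if it is centralized and knows all calls in advance.*

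*Proof.* Let $I_0$ contain only the source. Obtain $I_{t+1}$ from $I_t$ by adding the receivers that call $I_t$ in round $t+1$, together with the target of the source's call. A receiver outside $I_t$ has no packet at time $t$.

We have $\mathbb E|I_{t+1}|\le2\mathbb E|I_t|+1$, so $\mathbb E|I_t|\le2^{t+1}$. Let $T_0=\lfloor\log_2(\varphi n/8)\rfloor$ and $y_t=1-|I_t|/n$. By Markov's inequality, $y_{T_0}\ge3/4$ with probability at least $1-\varphi$.

Given $I_t$, the number of receivers outside $I_t$ that call outside $I_t$ has distribution $\mathrm{Bin}(y_tn,y_t)$. If $y_t\ge n^{-1/4}$, then (1) gives $y_{t+1}\ge y_t^2/2$ except with probability $e^{-\Omega(\sqrt n)}$.

Let $i^*=\lfloor\log_2(\frac\varepsilon4\ln n)\rfloor$. By induction, except with a further probability $o(1)$,
$$y_{T_0+i}/2\ge(3/8)^{2^i}\ge e^{-2^i}\ge n^{-\varepsilon/4}\qquad\text{for }0\le i\le i^*.$$

At time $T_1=T_0+i^*$, at least $n^{1-\varepsilon/4}$ receivers therefore have no packet. The source pushes to at most $T_1+k<n^{1-\varepsilon/4}$ receivers during the first $T_1+k$ rounds. So one of these receivers gets no push in that period, and has at most $k-1$ packets at time $T_1+k-1$. ∎

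The source's push is needed at this level of precision. Without it, the source can emit $k$ packets only after receiving $k$ calls. By the central limit theorem, for large $k$ this takes more than $k+\sqrt k$ rounds with probability bounded away from 0.

## 4 The pipelined pull algorithm tolerates lost calls and initial crashes

Fix $0\le\alpha,\delta<1$. Before the execution, an adversary crashes at most $\alpha n$ receivers, leaving $n'$ live processes. In addition, every call fails independently with probability $\delta$. A call is connected if it does not fail and its target is live, which has probability $p=(1-\delta)n'/n$.

Unlike [1], we do not allow crashes during the execution, since the crash of a custodian could destroy a rumor.

**Theorem 3.** *Let $k\le n^a$, $H=\infty$ and $\varphi=n^{-a}$, and choose $C_0$ for $p_0=(1-\alpha)(1-\delta)$. With probability $1-O(n^{-a})$, every live receiver obtains all rumors within its first*
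$$k+O(\ln n+k\ln^2n/n)$$
*connected calls, and the algorithm finishes within*
$$k/p+O\big(\sqrt{k\ln n}+\ln n+k\ln^2n/n\big)$$
*rounds. Each live receiver gets each rumor exactly once.*

*Proof.* The target of a connected call is uniform among the live processes. So Section 3 applies to the $n'$ live processes, with $a+1$ in place of $a$. Assume the conclusions of Lemmas 1, 2 and 3. Since $L=O(\ln n)$ and $C_1\lambda_t\le0.1pt+O(\ln n)$, Lemma 2 gives
$$M_t\ge\min\{k,\ 1.4pt-O(\ln n)\}\qquad\text{for all }t.$$

Apply (1) with $\beta=0.1$ and $\mu=pt+C\ln n$, and sum over receivers and times. With probability $1-O(n^{-a})$, for every $t$, no receiver makes more than $1.1pt+O(\ln n)$ connected calls by time $t$.

A receiver with $s$ rumors and lag at least $\ell_0$ at time $t$ then satisfies $1.1pt\ge s+\ell_0-O(\ln n)$. Take $\ell_0$ to be a sufficiently large multiple of $\lceil\ln n\rceil$. Since $1.4/1.1>5/4$, we obtain $M_t\ge\min\{k,\frac54s+1\}$.

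As in the proof of Theorem 1, the event $\mathcal G$ now holds for this $\ell_0$ and the numbers $\eta_s$ of (9). Lemma 4 with $z=O(\ln n+k\xi)$, followed by a union bound, gives the first claim.

Finally, (1) shows that with probability $1-O(n^{-a})$, every live receiver makes $k'$ connected calls within $k'/p+O(\sqrt{k'\ln n}+\ln n)$ rounds. Taking $k'$ to be the bound of the first claim gives the second. ∎

Without failures, every call is connected. The first claim then gives $k+O(\ln n+k\ln^2n/n)$ rounds for every polynomial $k$.

## 5 Handling rumors from many sources

Suppose now that there is no source, that all $n$ processes are receivers, and that $p=1$. For $j=1,\dots,k$, rumor $j$ is created in round $j$ at an arbitrary process that knows the round number.

In that round, the creator makes one additional call to a uniformly random process, as the generalized model of [1] allows. It releases the rumor by pushing it over this call. The creator then behaves as if it lacked the rumor, so each rumor is transmitted at most $n$ times. Rules (R1) and (R2) are unchanged.

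**Theorem 4.** *In this setting, let $k\le n^{1-\varepsilon}$ and $n^{-a}\le\varphi\le1/2$. There is*
$$\ell=\log_2n+\log_2\ln n+O(\ln(k/\varphi))$$
*such that, with probability at least $1-4\varphi-O(k\ln^2n/n)$, every process holds at least $\min\{k,t-\ell\}$ rumors at every time $t$. In particular, dissemination is complete after $k+\ell$ rounds.*

*Proof.* If a push is declined because its target is busy, count the execution as a failure and, for the analysis, stop all further releases.

Lemmas 1 and 3–6 use only the following facts about the source:

- Rumors are released in order, to free receivers, at most two per round.
- There is at most one push per round.
- At most one process is not a receiver.

These facts still hold, so the lemmas apply.

If a round starts with at most $4\tau_k^2$ busy receivers, its push is declined with probability $O(\ln^2n/n)$. Hence, with probability at least $1-2\varphi-O(k\ln^2n/n)$, no push is declined and the conclusions of Lemmas 1 and 3 hold. In that case $r_j=j$, so $M_t\ge\min\{k,\ t-\tau_k-L\}$.

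Let $D=\lceil c^{-1}\ln(2k)\rceil$, and take
$$\ell_0=L+\tau_k+D,\qquad \eta_s=\exp(-c\min\{k-s,D\}).$$
Then $\sum_s\eta_s=O(1)$, and (7) holds with $K=k$.

A process with $s$ rumors and lag at least $\ell_0$ lacks at least $\min\{k-s,D\}$ mature rumors. So Lemmas 1 and 3 imply $\mathcal G$. By Lemma 6, except with a further probability $2\varphi$, no incomplete process ever has lag $\ell$. ∎

The proof of Theorem 2 carries over to this setting. One adds each creator to $I_t$ when it creates its rumor, and excludes the creators along with the targets of pushes at the end. For fixed $\varphi$, Theorem 4 is therefore optimal up to its $O(\ln k)$ term. We do not know whether this term is necessary.

## References

[1] H. Mercier, L. Hayez and M. Matos. Optimal epidemic dissemination. arXiv:1709.00198, 2017.

[2] A. Demers, D. Greene, C. Hauser, W. Irish, J. Larson, S. Shenker, H. Sturgis, D. Swinehart and D. Terry. Epidemic algorithms for replicated database maintenance. In *PODC*, 1987.

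[3] R. Karp, C. Schindelhauer, S. Shenker and B. Vöcking. Randomized rumor spreading. In *FOCS*, 2000.

[4] B. Doerr and A. Kostrygin. Randomized rumor spreading revisited. In *ICALP*, 2017. Long version: arXiv:2303.11150.

[5] S. Sanghavi, B. Hajek and L. Massoulié. Gossiping with multiple messages. *IEEE Transactions on Information Theory*, 53(12), 2007. arXiv:cs/0612118.

[6] S. Deb, M. Médard and C. Choute. Algebraic gossip: a network coding approach to optimal multiple rumor mongering. *IEEE Transactions on Information Theory*, 52(6), 2006.

[7] B. Haeupler. Analyzing network coding gossip made easy. In *STOC*, 2011. arXiv:1010.0558.

[8] A. M. Farley. Broadcast time in communication networks. *SIAM Journal on Applied Mathematics*, 39(2), 1980.

[9] J. Mundinger, R. Weber and G. Weiss. Optimal scheduling of peer-to-peer file dissemination. *Journal of Scheduling*, 11(2), 2008. arXiv:cs/0606110.

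[10] Y. Fernandess and D. Malkhi. On collaborative content distribution using multi-message gossip. *Journal of Parallel and Distributed Computing*, 67(12), 2007.

[11] T. Bonald, L. Massoulié, F. Mathieu, D. Perino and A. Twigg. Epidemic live streaming: optimal performance trade-offs. In *SIGMETRICS*, 2008.

[12] Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29(1), 1999.

[13] P. Fraigniaud and G. Giakkoupis. On the bit communication complexity of randomized rumor spreading. In *SPAA*, 2010.

[14] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.
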